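# Dilating Cones and Half-Spaces in the Minimal Point Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Göpfert, Tammer and Zălinescu proved a minimal point theorem for sets which are bounded from below only with respect to a cone dilating the ordering cone. For closed cones with a strictly positive functional in Banach spaces, we ask when the dilating cone can be replaced by a half-space on every lower section. In separable spaces the answer is a covering condition. In Banach lattices and separable $C^*$-algebras the replacement is possible exactly when the direction of perturbation has a non-zero component in a finite-dimensional ideal. In $L_p[0,1]$ and $C[0,1]$ there is a single lower section on which every non-zero positive functional is unbounded from below. We also show that the sequential hypothesis of the theorem can be replaced by closedness, for all dilating cones, exactly when the ordering cone has a weakly compact base.

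**Keywords:** *Minimal point theorems, Ekeland's variational principle, dilating cones, linear scalarization, well-based cones*

**AMS subject classification:** 49 J 40, 90 C 29, 46 B 40, 46 B 42

Throughout, $Y$ is a real Banach space, $K\subset Y$ is a closed pointed convex cone, $k^0\in K\setminus\{0\}$, and $(X,d)$ denotes a complete metric space. We put

$$K^+=\{g\in Y^*: g\ge 0 \text{ on } K\},\qquad K^\#=\{g\in Y^*: g>0 \text{ on } K\setminus\{0\}\},$$

and we require $K^\#\ne\emptyset$, which is automatic for separable $Y$. The spaces $Y$ and $Y^*$ are ordered by $K$ and $K^+$. As in [6], we write

$$(x_1,y_1)\preceq_{k^0}(x_2,y_2)\qquad\text{for}\qquad y_1+d(x_1,x_2)k^0\le y_2 .$$

A convex cone $B\neq Y$ is *dilating* if $K\setminus\{0\}\subset\operatorname{int}B$. A set $A\subset X\times Y$ is *$B$-bounded* if its projection $P_Y(A)$ misses $\widetilde y-\operatorname{int}B$ for some $\widetilde y\in Y$. Consider the condition

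**(H1)** whenever $((x_n,y_n))$ decreases in $A$ and $x_n\to x$, some $(x,y)\in A$ lies below all $(x_n,y_n)$.

Göpfert, Tammer and Zălinescu [6: Theorem 1] proved that if $A$ satisfies (H1) and is $B$-bounded for a dilating cone $B$, then every $(x_0,y_0)\in A$ lies above a minimal point of $A$. Their advance over [7: Theorem 4] is that $P_Y(A)$ need not lie in a half-space.

The conclusion, however, involves only the *lower section* $\{(x,y)\in A:(x,y)\preceq_{k^0}(x_0,y_0)\}$, which inherits (H1). If some $g\in K^\#$ is bounded from below on the projection of this section, then the half-space $\{g\ge0\}$ can take the place of $B$. If only $g\in K^+$ and $g(k^0)>0$, one still gets minimality in the first component, which is what Ekeland's principle requires (see [8: Theorem 3.7]). So the extent to which the theorem can be made linear is measured by the following properties of $(K,k^0)$.

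**(L)** For every $X$, every dilating cone $B$, every $B$-bounded $A\subset X\times Y$ with (H1) and every lower section $A_0$ of $A$, some $g\in K^+$ with $g(k^0)>0$ is bounded from below on $P_Y(A_0)$.

**(L$^\#$)** The same holds with $g\in K^\#$.

It is convenient to replace cones by functions. Let $\mathcal Q$ be the set of continuous superlinear functions $q:Y\to\mathbb R$ with $q>0$ on $K\setminus\{0\}$. These functions are Lipschitz and increasing. Put

$$F_q=\{g\in K^+ : g\le Cq \text{ on } K \text{ for some } C>0\}.$$

We claim that

$$\begin{aligned}\text{(L)}&\iff\text{every } F_q \text{ contains some } g \text{ with } g(k^0)>0,\\ \text{(L}^\#)&\iff \text{every } F_q \text{ meets } K^\#.\end{aligned}\tag{1}$$

Indeed, let $B$ be dilating and let $z_B$ be the sublinear functional of [6]. Then $q(y)=-z_B(-y)$ belongs to $\mathcal Q$, and $\{q>0\}=\operatorname{int}B$. If $y\le y_0$ and $y\notin\widetilde y-\operatorname{int}B$, then

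$$q(y_0-y)\le q(\widetilde y-y)-q(\widetilde y-y_0)\le -q(\widetilde y-y_0).$$

Hence every $g\in F_q$ is bounded from below on the set of such $y$.

Conversely, let $q\in\mathcal Q$, so that $B=\{q\ge0\}$ is dilating. Take a dense family $(u_i)$ in $\{u\in K:q(u)=1\}$. In a suitable $X$, for instance a discrete one, take distinct points $x_0$ and $x_i$ with $d(x_i,x_0)\le1$. Set

$$A=\{(x_0,0)\}\cup\{(x_i,-k^0-u_i)\}_i .\tag{2}$$

This set is its own lower section at $(x_0,0)$. The other points are pairwise incomparable, since $u_i+d(x_i,x_j)k^0\le u_j$ implies $1+d(x_i,x_j)q(k^0)\le 1$. Thus decreasing sequences are eventually constant, and (H1) holds. If $tq(k^0)>1$, then $P_Y(A)$ misses $-(1+t)k^0-B$. Finally, $g\in K^+$ is bounded from below on $P_Y(A)$ exactly when $g\in F_q$. This proves (1).

If $K$ has a compact base, in particular if $\dim Y<\infty$, then $F_q=K^+$ for all $q$, and both properties hold. The first theorem identifies the amount of compactness that (L) needs.

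**Theorem 1.** *Let $Y$ be separable. The following are equivalent:*

(i) *Property* (L) *holds.*

(ii) *Every cover of $K\setminus\{0\}$ by open subsets of $Y$ has members $U_1,\dots,U_n$ such that, for some $g\in K^+$ with $g(k^0)>0$,*
$$\{u\in K: g(u)\ge1\}\subset (U_1\cup\dots\cup U_n)+K .$$

(iii) *There is a countable set $G\subset\{g\in K^+:g(k^0)>0\}$ which meets $F_q$ for every $q\in\mathcal Q$.*

**Proof.** (i) ⇒ (ii). Suppose that (ii) fails for some cover. By separability we may assume that the cover is a sequence $(U_n)$. Put $E_n=K\setminus((U_1\cup\dots\cup U_n)+K)$. Every $g\in K^+$ with $g(k^0)>0$ is unbounded on $E_n$, because (ii) fails for all positive multiples of $g$. In particular $E_n\ne\emptyset$.

It follows that $nk^0\in\operatorname{cl}(\operatorname{conv}E_n-K)$. Otherwise a separating functional $g$ would belong to $K^+$ and satisfy $0\le\sup g(E_n)<ng(k^0)$. Choose a finite set $D_n\subset E_n$ with $\operatorname{dist}(nk^0,\operatorname{conv}D_n-K)<1$, and let $D=\bigcup_nD_n$. Then

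$$\sup g(D)\ge ng(k^0)-\|g\|\qquad (g\in K^+,\ n\ge1).\tag{3}$$

We construct $q\in\mathcal Q$ which is bounded on $D$. Fix $h\in K^\#$ of norm one. Cover $K\setminus\{0\}$ by a sequence of open balls $O_j$, with centres $v_j$ and radii $r_j$, such that the concentric open ball of radius $2r_j$ lies in some $U_{i(j)}$.

Fix $j$. For every $u\in D$ outside the finite set $\bigcup_{n<i(j)}D_n$, the larger ball misses $u-K$. Separation gives $f_{j,u}\in K^+$ of norm one with

$$0\le f_{j,u}(u)\le f_{j,u}(v_j)-2r_j .$$

Thus $f_{j,u}(u)\le\|v_j\|$, and $f_{j,u}\ge r_j$ on $O_j$. For the finitely many remaining $u\in D$ put $f_{j,u}=h$. Then $c_j=1+\sup_{u\in D}f_{j,u}(u)$ is finite. Define

$$q(y)=\inf_{u\in D}\ \sum_{j\ge1}2^{-j}c_j^{-1}f_{j,u}(y).$$

This function is superlinear and Lipschitz, and $q\le1$ on $D$. For non-zero $v\in K\cap O_j$ we have $q(v)\ge2^{-j}c_j^{-1}\min\{r_j,h(v)\}>0$. Hence $q\in\mathcal Q$. Every $g\in F_q$ is bounded on $D$, so $g(k^0)=0$ by (3). By (1), property (L) fails.

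(ii) ⇒ (iii). Fix a countable base for the topology of $Y$. For each finite family of basic sets which admits a functional as in (ii), select one such functional. Let $G$ be the resulting countable set. Given $q\in\mathcal Q$, apply (ii) to the cover by those basic sets on which $\inf q>0$. Since $q$ is increasing, there are $g\in G$ and $\delta>0$ with $q\ge\delta$ on $\{u\in K:g(u)\ge1\}$. Then $\delta g\le q$ on $K$.

(iii) ⇒ (i) follows from (1). ∎

Condition (ii) is modelled on Luc's cone compactness [12]. The summation of separating functionals over a countable cover is taken from proofs of the Kreps–Yan theorem (cf. [14: Theorem 1]). The later minimal point theorems of Turinici [15], Qiu [13] and Hamel and Zălinescu [8] admit more general monotone functions and orders. They give sufficient conditions for minimality and, to our knowledge, do not decide when linear functionals suffice.

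The set $G$ cannot always be finite, so the functional in (ii) must be allowed to depend on the cover.

**Example 2.** Label the unit vectors of $Y=\ell_1$ as $e_0$, $e_j$, $e_{j,n}$ $(j,n\ge1)$. Put $w_j=e_0-\frac1{2j}e_j$, $v_{j,n}=w_j+e_{j,n}$, $k^0=e_0$ and

$$K=\Big\{a+\sum_{j,n}t_{j,n}v_{j,n}: a\in\ell_1^+,\ (t_{j,n})\in\ell_1^+\Big\}.$$

The coefficients $t_{j,n}$ are dominated by the corresponding coordinates of the sum. Along a convergent sequence in $K$ they therefore form a relatively compact subset of $\ell_1$, and so $K$ is closed. The sum of the coordinates belongs to $K^\#$.

Given $q\in\mathcal Q$, choose $J$ such that $q(v_{j,n})\ge q(w_j)\ge\frac12q(e_0)$ for $j>J$. The functional $g=e_0^*+\sum_{j\le J}2j\,e_j^*$ vanishes at $v_{j,n}$ for $j\le J$ and equals $1$ there for $j>J$. Hence, for some $C$, we have $0\le g\le Cq$ at all unit vectors and all $v_{j,n}$. By superadditivity and continuity $g\in F_q$. Thus (L) holds.

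Now let $h_j\in K^\#$ have the value $2j$ at $e_j$, the value $1/n$ at $e_{j,n}$, and the value $1$ at the other unit vectors. Then $h_j(v_{j,n})=1/n$, so every $g\in F_{h_j}$ satisfies $g(w_j)\le\inf_ng(v_{j,n})=0$. Since $w_j\to e_0$, a finite set of functionals positive at $e_0$ misses $F_{h_j}$ for large $j$.

Next we construct, for every generating cone in a separable space, one dilating cone which excludes all functionals but those of a special kind. Let $M=\{f\in K^+:\|f\|\le1\}$, with the weak\* topology. A non-zero $g\in K^+$ is *extreme* if it spans an extreme ray of $K^+$. We call it *stable* if some positive multiple of $g$ is a lower bound of a non-empty open subset of $M$.

**Theorem 3.** *Let $Y$ be separable and $Y=K-K$. Then there is $q\in\mathcal Q$ such that every element of $F_q$ is a weak\* limit of finite sums of stable extreme functionals. In particular,* (L) *requires a stable extreme functional which is positive at $k^0$. If there are no stable extreme functionals, then $F_q=\{0\}$.*

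**Proof.** Take $h\in K^\#$. The order interval $[0,2h]$ is pointwise bounded on $K-K=Y$, hence norm bounded. After rescaling $h$ we have $[0,2h]\subset M$. Let $(a_i)$ be dense in $Y$ and put

$$V_n=\Big\{f\in M: |f(a_i)-h(a_i)|<\tfrac1n \text{ for } i\le n\Big\},\qquad q_n(y)=\inf_{f\in V_n}f(y).$$

Then $0\le q_n\le h$ on $K$, and $q_n\to h$ pointwise. For $0\le\varepsilon\le1$ the set

$$H_n(\varepsilon)=\{g\in K^+: g\le q_n+\varepsilon h \text{ on } K\}$$

is a closed subset of the compact metrizable space $M$. These sets decrease to $H_n(0)$ as $\varepsilon\downarrow0$. Fix a metric for $M$, and choose $\varepsilon_n\in(0,1]$ such that every point of $H_n(\varepsilon_n)$ is within $1/n$ of $H_n(0)$. Define

$$q=\inf_n\,(q_n+\varepsilon_nh).$$

This is an infimum of linear functionals of norm at most $2$. At a point $u\in K\setminus\{0\}$ every term is positive, and the lower limit of the terms is at least $h(u)$. So $q\in\mathcal Q$.

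If $g\in K^+$ and $g\le q$ on $K$, then $g$ lies in every $H_n(\varepsilon_n)$, hence in the closure of $\bigcup_nH_n(0)$. It remains to show that every non-zero $g\in H_n(0)$ is a finite sum of stable extreme functionals.

Such a $g$ is a lower bound of $V_n$. Let $Z=\operatorname{span}[0,g]$. For each $p\in Z$ there is $\delta>0$ with $\pm\delta p\le g$. We claim that $\dim Z\le n$. Otherwise some non-zero $p\in Z$ vanishes at $a_1,\dots,a_n$. As $p$ does not vanish on $K$, the number

$$\tau=\max\{t\ge0: h+tp\in K^+ \text{ and } h-tp\in K^+\}$$

exists. Both functionals $h\pm\tau p$ lie in $[0,2h]$ and agree with $h$ at $a_1,\dots,a_n$, so they belong to $V_n$. Therefore

$$h\pm\tau p\ge g\ge\mp\delta p .$$

This gives $h\pm(\tau+\delta)p\in K^+$, contrary to the choice of $\tau$. The claim follows.

Now $Z\cap K^+$ is a closed pointed cone of finite dimension. It is a face of $K^+$, because $0\le f\le p\in Z$ implies $\delta f\in[0,g]$ for some $\delta>0$. Hence $g$ is a finite sum of extreme functionals. Each summand is a lower bound of $V_n$, and so is stable. ∎

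The dimension count is in the spirit of Lindenstrauss' proof of Lyapunov's convexity theorem [10].

For the two classical kinds of ordered Banach spaces we get a complete answer. In a Banach lattice, let $(P_i)$ be the band projections onto the one-dimensional bands, that is, onto the spans of atoms. In the self-adjoint part of a $C^*$-algebra, let $(P_i)$ be the multiplications by the units of the minimal finite-dimensional two-sided ideals. In both cases the $P_i$ are positive projections of finite rank, and every finite sum of distinct $P_i$ is dominated by the identity. Put

$$K_0=\{k\in K: P_ik=0 \text{ for all } i\}.$$

**Theorem 4.** *Let $K$ be the positive cone of a Banach lattice with $K^\#\ne\emptyset$, or of the self-adjoint part of a separable $C^*$-algebra. Then:*

(a) *For every $q\in\mathcal Q$, some $g\in F_q$ is positive at all points of $K\setminus K_0$.*

(b) *For some $q\in\mathcal Q$, every $g\in F_q$ vanishes on $K_0$.*

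*Consequently* (L) *holds if and only if $k^0\notin K_0$, and* (L$^\#$) *holds if and only if $K_0=\{0\}$.*

**Proof.** Fix $h\in K^\#$. The last assertion follows from (a), (b) and (1).

(a) Since $P_i(K)$ is closed and finite-dimensional, there is $c_i\in(0,1]$ with $c_ih\le q$ on $P_i(K)$. For $u\in K$ put $g(u)=\sum_ic_ih(P_iu)$. Superadditivity and monotonicity give $g(u)\le q(u)$, and also $g(u)\le h(u)$. So $g$ extends to a linear functional with $|g(y)|\le h(y^+)+h(y^-)$. It belongs to $F_q$ and is positive on $K\setminus K_0$.

(b) Suppose first that $Y$ is a Banach lattice. By Kakutani's theorem [11: Theorem 1.b.2], the completion of $Y$ in the norm $h(|y|)$ is a lattice $L_1(\Omega,\mu)$, where $\mu$ is a direct sum of finite measures. Here $h(y)=\int y\,d\mu$, and $K$ is dense in $L_1^+$. Identify the atoms of $\mu$ with points, and let $\Omega_c$ be the atomless part.

Taking a Rademacher sequence on each finite atomless piece, we obtain functions $r_n$ with $|r_n|=1_{\Omega_c}$ and $\int r_ny\,d\mu\to0$ for all $y\in L_1$. Let $J$ be the set of atoms $\omega$ of $\mu$ with $1_{\{\omega\}}\notin Y$. Let $q$ be the infimum of the functionals

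$$y\mapsto\int_\Omega\big(1\pm(1-\tfrac1n)r_n\big)y\,d\mu\quad(n\ge1),\qquad y\mapsto\int_{\Omega\setminus\{\omega\}}y\,d\mu\quad(\omega\in J).$$

They have norm at most $2\|h\|$, and each belongs to $K^\#$. For the second family this is the definition of $J$. At a given $u\in K\setminus\{0\}$, all but finitely many of them are at least $\frac12h(u)$. Hence $q\in\mathcal Q$.

Let $0\le g\le q$ on $K$. Then $0\le g\le h$, so $g(y)=\int\psi y\,d\mu$ with $0\le\psi\in L_\infty$. By density $\psi\le1\pm(1-\frac1n)r_n$ for all $n$, and $\psi(\omega)=0$ for $\omega\in J$. Thus $\psi$ is carried by those $\omega$ for which $1_{\{\omega\}}$ belongs to $Y$ and hence is an atom of $Y$. Elements of $K_0$ vanish at these points, so $g=0$ on $K_0$.

Suppose now that $Y$ is the self-adjoint part of a separable $C^*$-algebra $\mathfrak A$. By Theorem 3 it suffices to show that every stable extreme functional $g$ vanishes on $K_0$. Such a $g$ is a multiple of a pure state. So $g(y)=\langle\pi(y)\xi,\xi\rangle$ for an irreducible representation $\pi$ on a Hilbert space $H$. After rescaling, $g$ is a lower bound of a non-empty open set $O\subset M$.

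Consider functionals of the form

$$f(y)=\sum_{i=1}^m\langle\pi(y)\xi_i,\xi_i\rangle+f'(y),\tag{4}$$

where $m\ge0$ and $f'$ is a finite non-negative combination of pure states whose representations are inequivalent to $\pi$. Kadison's transitivity theorem [5: Theorem 2.8.3] allows us to prescribe the action of an element of $\mathfrak A$ on finite-dimensional subspaces in finitely many inequivalent irreducible representations. If $\xi\notin\operatorname{span}\{\xi_i\}$, it yields $a\in\mathfrak A$ with $f(a^*a)=0<g(a^*a)$. Therefore

$$f\in O\quad\Longrightarrow\quad\xi\in\operatorname{span}\{\xi_1,\dots,\xi_m\}.\tag{5}$$

By the Krein–Milman theorem, $O$ contains a functional (4) of norm less than one. If $\dim H=\infty$, choose orthonormal vectors $\eta_i$ orthogonal to $\xi,\xi_1,\dots,\xi_m$. Replacing $\xi_i$ by $\xi_i+t\eta_i$ with small $t>0$ then contradicts (5). So $\dim H<\infty$.

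Let $I$ be the intersection of the kernels of all irreducible representations inequivalent to $\pi$. Suppose that $I=\{0\}$, and let $N$ consist of $0$ and the vector states of these representations. Then

$$\sup_{f\in N}f(y)=\|y^+\|=\max_{f\in M}f(y)\qquad(y\in Y),$$

so $\operatorname{conv}N$ is dense in $M$. This contradicts (5) with $m=0$.

Hence $I\ne\{0\}$. Since $\pi$ is injective on $I$, it maps $I$ isomorphically onto the full matrix algebra $\pi(\mathfrak A)$. Thus $I$ is a minimal finite-dimensional ideal, and its unit $z$ satisfies $\pi(z)=1$. For $k\in K_0$ we get $g(k)=g(zk)=0$. ∎

In $c_0$ and $\ell_p$, then, the theorem of [6] reduces on every lower section to its half-space case, although the positive cones have no compact base. In $L_p[0,1]$ and $C[0,1]$ we have $K_0=K$, and the reduction fails for every $k^0$.

Theorem 4 also has a geometric meaning. A functional $g\in K^\#$ lies in $F_q$ exactly when $\{q>0\}$ contains an $\varepsilon$-neighbourhood of $\{u\in K:g(u)=1\}$. One direction uses the Lipschitz continuity of $q$, the other the inequality $q(u)\ge q(u-tk^0)+tq(k^0)$. Hence, for the spaces of Theorem 4, every dilating cone contains a Henig cone of [1] built on a hyperplane base if and only if $K_0=\{0\}$.

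The next corollary shows that the vectorial Ekeland principle [6: Corollary 2] covers functions for which every non-zero positive linear scalarization is unbounded from below, even on the set where the Ekeland point is sought. We adjoin a greatest element $\infty$ to $Y$.

**Corollary 5.** *Let $K$ be one of the following cones:*

- *the positive cone of $L_p[0,1]$ $(1\le p<\infty)$, of $C[0,1]$, or of the compact self-adjoint operators on complex $\ell_2$;*
- *the cone $\{(t,z):\|z\|\le t\}$ in $\mathbb R\times Z$, where $Z$ is a separable infinite-dimensional Banach space.*

*Then, for every $k^0\in K\setminus\{0\}$, there are a dilating cone $B$, a point $\widetilde y\in Y$ and a function $\varphi:[0,1]\to Y\cup\{\infty\}$ with $\varphi(0)=0$ such that $\varphi([0,1])$ misses $\widetilde y-B$, all the sets*
$$T(x)=\{x':\varphi(x')+|x'-x|k^0\le\varphi(x)\}$$
*are closed, and $\inf_{T(0)}g\circ\varphi=-\infty$ for every $g\in K^+\setminus\{0\}$.*

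**Proof.** We first find $q\in\mathcal Q$ with $F_q=\{0\}$. For the first group of cones this is Theorem 4(b).

For the last cone, the Josefson–Nissenzweig theorem [4: Chapter XII] gives a weak\* null sequence $(z_n^*)$ of norm one in $Z^*$. Put

$$q(t,z)=t-\sup_n\,(1-\tfrac1n)|z_n^*(z)| .$$

The supremum is less than $\|z\|$ for $z\ne0$, so $q\in\mathcal Q$. Choose unit vectors $z_n$ with $z_n^*(z_n)\to1$. Then $q(1,\pm z_n)\to0$. For $g\in F_q$ it follows that $2g(1,0)=g(1,z_n)+g(1,-z_n)\to0$. As $(1,0)\in\operatorname{int}K$, we get $g=0$.

Now use (2) with $x_0=0$, $x_n=1/n$ and a dense sequence $(u_n)$. That is, let $\varphi(0)=0$, $\varphi(1/n)=-k^0-u_n$, and $\varphi=\infty$ elsewhere. Then $T(0)=\{0,1,\frac12,\frac13,\dots\}$, $T(1/n)=\{1/n\}$, and $T(x)=[0,1]$ for the other $x$. The remaining assertions were verified after (2). ∎

We turn to hypothesis (H1). Following [6], a *base* of $K$ is a convex set $S$ with $K=\mathbb R_+S$ and $0\notin\operatorname{cl}S$, and $K$ is *well based* if it has a bounded base. It is recalled in [6] that closed sets satisfy (H1) when $K$ is well based. This is correct if $P_Y(A)$ has a lower bound with respect to $K$, but it does not extend to all $B$-bounded sets. Call $f\in Y^*$ *uniformly positive* if $f(u)\ge c\|u\|$ on $K$ for some $c>0$.

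**Proposition 6.** *For a dilating cone $B$ consider the statement*

**(C$_B$)** *for every $X$, each point of a closed $B$-bounded set $A\subset X\times Y$ lies above a minimal point of $A$.*

(a) *Statement* (C$_B$) *holds if and only if every $f\in B^+\setminus\{0\}$ is uniformly positive. Otherwise some non-empty closed $B$-bounded subset of $[0,1]\times Y$ has no minimal point.*

(b) *Statement* (C$_B$) *holds for all dilating cones $B$ if and only if $K$ has a weakly compact base.*

(c) *The conditions in* (b) *hold for every closed well based cone in $Y$ if and only if $Y$ is reflexive.*

**Proof.** (a) Assume the condition on $B^+$. Let $((x_n,y_n))$ decrease in a closed $B$-bounded set $A$, with $x_n\to x$. The increasing union $\bigcup_n(y_n+K)$ is convex and misses $\widetilde y-\operatorname{int}B$. Separation gives $f\in B^+\setminus\{0\}$ with $f(y_n)\ge f(\widetilde y)$ for all $n$.

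For $m\ge n$ we have $c\|y_n-y_m\|\le f(y_n)-f(y_m)$. So $(y_n)$ converges to some $y$. Since $A$ and $K$ are closed, $(x,y)$ belongs to $A$ and lies below all $(x_n,y_n)$. Thus (H1) holds, and [6: Theorem 1] applies.

Conversely, let $f\in B^+\setminus\{0\}$ fail to be uniformly positive. Choose inductively $u_n\in K$ with $f(u_n)\le2^{-n}$ and $\|u_1+\dots+u_n\|\ge n$. The points

$$\big(2^{-n},\ 2^{-n}k^0-u_1-\dots-u_n\big)\qquad(n\ge1)$$

form a strictly decreasing sequence and a closed set $A$. Since $f\ge-1$ on $P_Y(A)$, this projection misses $\widetilde y-B$ whenever $f(\widetilde y)<-1$.

(b) The union of the sets $B^+\setminus\{0\}$ over all dilating cones is $K^\#$. If $K$ has a weakly compact base, every $f\in K^\#$ has a positive minimum on it, and hence is uniformly positive.

Conversely, let all elements of $K^\#$ be uniformly positive, and fix $h\in K^\#$. Then $S=\{u\in K:h(u)=1\}$ is a closed bounded base. For $p\in Y^*$, the functional $(\sup p(S))h-p\in K^+$ has infimum zero on $S$. It therefore does not belong to $K^\#$, which means that $p$ attains its supremum on $S$. By James' theorem [9], $S$ is weakly compact.

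(c) In a reflexive space the closure of a bounded base of $K$ is a weakly compact base. A non-reflexive space is isomorphic to $\mathbb R\times Z$ with $Z$ non-reflexive. There the cone $\{(t,z):\|z\|\le t\}$ is closed and well based, but its base in the hyperplane $t=1$ is not weakly compact. By the proof of (b), some (C$_B$) fails. ∎

The link between uniform positivity of all elements of $K^\#$ and weak compactness, used in (b) and (c), is known from [2] and [3: Section 4]. What Proposition 6 adds is that it marks the exact limit of the minimal point theorem for closed sets.
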